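# The Optimal Regret of Policy Reuse in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the regret bound behind the MDP clustering framework of Mahmud, Hawasly, Rosman and Ramamoorthy (2013) can be improved. An agent is given $c$ deterministic source policies and $T$ episodes in an unknown Markov decision process (MDP) with $A$ actions, bounded rewards and discount rate $\gamma$. Their algorithm trails the best source by $O(\sqrt{c\ln c/T})$ per episode. We show that, for fixed $A$ and $\gamma$ and for $T\ge c$, the optimal worst-case regret over all finite state spaces has order

$$\sqrt{\frac{\ln c}{T}}\ \text{ if }A\gamma^2<1,\qquad \frac{\ln c}{\sqrt T}\ \text{ if }A\gamma^2=1,\qquad \frac{c^{\,1/2-\log_A(1/\gamma)}}{\sqrt T}\ \text{ if }A\gamma^2>1.$$

More generally, we give a formula for all $A,\gamma,c,T$ that is tight up to a factor polynomial in $\min\{A,1/\gamma\}$, and hence up to an absolute constant when $\gamma\ge1/2$. Our contributions are (i) an algorithm, Prefix-Transfer, that attains this rate; (ii) a matching lower bound, which holds even when the target is one of $c$ known MDPs; and (iii) the best possible transfer guarantee, up to the same factor, in terms of the number and mean radius of the clusters of a repository, when the target is drawn uniformly from that repository.

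## 1 Introduction

A reinforcement learning agent that solves many related MDPs accumulates a repository of policies. When a new task arrives, it can try these policies and keep one that works. Trying a poor policy costs reward, so a larger repository is both more useful and more expensive to search.

Mahmud et al. (2013) turned this trade-off into an optimization problem. They treat $c$ source policies as the arms of a bandit and obtain a per-episode regret bound $g(c,T)$ of order $\sqrt{c\ln c/T}$. They then compress the repository into $c$ clusters so as to minimize $g(c,T)+\bar\epsilon$, where $\bar\epsilon$ is the mean cluster radius. The function $g$ therefore decides how much of the repository is discarded. We ask for the smallest function that can take its place.

For $c$ unrelated arms the answer would be $\sqrt{c/T}$. Policies, however, cannot be unrelated. Consider a surveillance agent with five actions and a thousand stored policies. Whatever state it starts in, the policies propose at most five first moves, and one observed reward is informative about every policy that proposed the move taken. After $h$ steps the policies have split into at most $A^h$ groups, while the weight of a reward has shrunk to $\gamma^{h-1}$. Step $h$ thus contributes variance of order $(A\gamma^2)^h$, which suggests a threshold at $A\gamma^2=1$.

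We find the optimal regret on both sides of this threshold, at the threshold, and throughout the transition. Our upper and lower bounds differ by a factor that depends only on $\min\{A,1/\gamma\}$, so no logarithmic gap in $c$ or $T$ remains. Both are worst-case statements over finite state spaces.

The main difficulty is the lower bound near the threshold. There, a hard bandit problem placed at any single depth forces regret of order at most $\sqrt{\ln c/T}$. To reach $\ln c/\sqrt T$, we construct MDPs in which the agent loses reward at order $\ln c$ depths simultaneously and cannot use what it learns at one depth to speed up its search at the others.

### 1.1 Related Work

The first related strand treats policies as arms. The algorithm of Mahmud et al. (2013) extends EXP-3 (Auer et al., 2002). Substituting the algorithm of Audibert and Bubeck (2009) gives $O(\sqrt{c/T})$. Azar et al. (2013) obtain a similar dependence on $c$ in the average-reward setting. Metelli et al. (2021) share observations between stochastic policies whose trajectory distributions overlap.

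The second strand is agnostic reinforcement learning. With horizon $H$, the trajectory reuse of Kearns et al. (1999) finds an $\epsilon$-best policy among $c$ in $O(A^H\ln c/\epsilon^2)$ episodes. On large state spaces, $\Omega(\min\{A^H,c\}/\epsilon^2)$ episodes are needed (Krishnamurthy et al., 2016; see Proposition 1 of Jia et al., 2023). Jia et al. characterize each policy class under a generative model, up to factors of $\ln c$ and $\mathrm{poly}(H)$. The threshold $A\gamma^2=1$ and the exponent $\log_A(1/\gamma)$ appear in the open-loop planning bounds of Bubeck and Munos (2010). Those bounds concern fixed action sequences and are tight up to logarithms.

The closest algorithmic work is on nested bandits, in which the arms are the leaves of a fixed, known tree. Suppose depth $h$ has $B_h$ nodes and losses of size $R_h$. Martin et al. (2022) obtain per-round regret of order $\sum_hR_h\sqrt{B_h\ln c/T}$. With our parameters, this has the right order below the threshold and is too large by $\sqrt{\ln c}$ at and above it. Eldowa et al. (2026) remove the logarithm using a regularizer built from the tree. In an MDP the tree is random, changes every episode and is not known in advance. Our lower bound shows that their guarantee cannot hold for MDPs below the threshold.

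Finally, the one-step problem is that of bandits with expert advice. For $c\ge2A$ its rate against an adaptive adversary is $\sqrt{A\ln(c/A)/T}$ (Kale, 2014; Chase et al., 2025).

These works suggest our rates up to logarithmic factors. What is new here is the exact order, including the transition and the range $T<c$, and the multi-depth lower bound needed to obtain it. We borrow per-decision importance weights from Precup et al. (2000) and Martin et al. (2022), and the tuning of a Tsallis exponent from Kale (2014). The division of hard instances into groups follows Chen et al. (2024) and Ito (2024).

### 1.2 Paper Organization

Section 2 fixes notation. Section 3 states the optimal regret and presents our algorithm. Section 4 constructs the hard repositories, Section 5 applies the results to clustering, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

We write $[n]\triangleq\{1,\dots,n\}$. An MDP has a finite state space, action set $[A]$ with $A\ge2$, an initial distribution, and a discount rate $\gamma\in(0,1)$. Each state and action determine the joint law of a reward in $[0,1]$ and a next state. An *episode* is a trajectory $s_1,a_1,r_1,s_2,\dots$ started afresh from the initial distribution. Its *return* is

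$$(1-\gamma)\sum_{h\ge1}\gamma^{h-1}r_h\in[0,1].$$

A policy $\pi$ maps states to actions. Its expected return is $V^\pi$, and $V^*\triangleq\max_\pi V^\pi$.

To convert to the units of Mahmud et al. (2013), whose rewards have range $\Delta R$, multiply every regret by $\Delta R/(1-\gamma)$. In our units their bound is

$$g(c,T)=2.63\sqrt{(c+1)\ln(c+1)/T}.$$

Requiring a single initial state, as they do, costs a factor $\gamma$ in our lower bounds, since we can prepend a dummy state.

**The transfer setting.** A *learner* is given the state space, $A$, $\gamma$, $T$ and source policies $\rho_1,\dots,\rho_c$. It acts for $T$ episodes in an unknown target MDP and observes its states and rewards. It may choose actions by any randomized, history-dependent rule. In particular, it need not follow a source policy.

## 3 The Minimax Policy Reuse Problem

We first define the best possible replacement for $g$ and state its value. We then give an algorithm that attains it.

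### 3.1 Defining the Optimal Regret

**Definition 1.** The *regret* of a learner is

$$\max_{i}V^{\rho_i}-\frac1T\sum_{t=1}^T\mathbb E[\text{return of episode }t].$$

For given $A$ and $\gamma$, let $g^*(c,T)$ be the supremum, over finite state spaces and sets of at most $c$ source policies, of the smallest worst-case regret achievable by a learner.

Let $c\ge2$ and $T\ge1$, and put

$$\alpha\triangleq\log_A(A\gamma^2)<1,\qquad \kappa\triangleq\min\{A,1/\gamma\}.$$

The function $f(k)\triangleq k\ln(ec/k)$ increases on $[1,c]$ from $\ln(ec)$ to $c$. Let $K$ be the largest real $k\in[1,c]$ with $f(k)\le T$, or $K=1$ if there is none. Informally, $K$ is the number of action sequences the learner can afford to explore. It equals $c$ when $T\ge c$. With $1/0=\infty$, define

$$\lambda\triangleq\ln\frac{ec}{K},\qquad W\triangleq\min\Big\{\ln(eK),\,1+\frac1{|\alpha|}\Big\},$$

$$\Gamma\triangleq\begin{cases}W\ln(ec)&\text{if }\alpha\le0,\\ K^\alpha\,W(W+\lambda)&\text{if }\alpha>0,\end{cases}\qquad \Phi(c,T)\triangleq\min\Big\{1,\sqrt{\Gamma/T}\Big\}.$$

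**Theorem 2.** *There is an absolute constant $C$ such that, for all $A\ge2$, $\gamma\in(0,1)$, $c\ge2$ and $T\ge1$,*

$$(2\kappa)^{-C}\,\Phi(c,T)\ \le\ g^*(c,T)\ \le\ 11\kappa\,\Phi(c,T).$$

*The lower bound holds for a repository of at most $c$ MDPs on at most $c^3$ states, all known to the learner. The sources are their optimal policies, and the target is drawn uniformly from the repository. The bound then holds for the expected loss in each of the $T$ episodes separately.*

The proof is in Appendix A and combines Theorems 4 and 8 below. For fixed $A$ and $\gamma$ the formula simplifies.

**Corollary 3.** *Up to factors depending only on $A$ and $\gamma$, the regret $g^*(c,T)$ equals $1$ when $T<\ln(ec)$, and otherwise equals the following.*

| | $\ln(ec)\le T\le c$ | $T\ge c$ |
|---|---|---|
| $A\gamma^2<1$ | $\sqrt{\ln c/T}$ | $\sqrt{\ln c/T}$ |
| $A\gamma^2=1$ | $\sqrt{\dfrac{\ln c}{T}\,\ln\dfrac{eT}{\ln(ec)}}$ | $\ln c/\sqrt T$ |
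| $A\gamma^2>1$ | $\left(\dfrac{\ln(ec/T)}{T}\right)^{\log_A(1/\gamma)}$ | $c^{\,1/2-\log_A(1/\gamma)}/\sqrt T$ |

Thus for every fixed $A$ and $\gamma$, and $T\ge c$, the bound $g$ can be improved by a power of $c$. For example, the surveillance experiments of Mahmud et al. (2013) use $A=5$ and $\gamma=0.9$. For these parameters, $\sqrt{c\ln c}$ can be replaced by a constant times $c^{0.434\ldots}$, and by nothing of smaller order in the worst case.

The repository can also be very large. For fixed $A$ and $\gamma$, the optimal regret tends to zero exactly when $T/\ln c\to\infty$. Since the lower bound applies to the last episode alone, a learner that may explore free of charge in the earlier episodes does no better.

### 3.2 Prefix-Transfer for Policy Reuse

Our algorithm executes one source per episode. It credits the reward at step $h$ to every source that would have taken the same first $h$ actions.

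**Algorithm 1: Prefix-Transfer**

1. **Input:** sources $\rho_1,\dots,\rho_c$; depth $M\in\{1,2,\dots,\infty\}$; exponent $\nu\in(0,\frac12]$; rate $\eta>0$.
2. For $t=1,\dots,T$:
   1. Let $p_t$ be the distribution on $[c]$ that minimizes
      $$\eta\sum_{s<t}\langle p,\hat y_s\rangle-\frac1\nu\sum_ip_i^{1-\nu}.$$
   2. Draw $i_t\sim p_t$ and execute $\rho_{i_t}$, observing $s_1,a_1,r_1,s_2,\dots$
   3. For each $h\le M$, set $C_h\triangleq\{i:\rho_i(s_k)=a_k\text{ for all }k\le h\}$.
   4. For each $i$, set
      $$\hat y_{t,i}\triangleq(1-\gamma)\sum_{h\le M}\gamma^{h-1}(1-r_h)\frac{\mathbf 1[i\in C_h]}{p_t(C_h)}.$$

The algorithm evaluates the sources only at visited states and builds no model of the target.

### 3.3 Analysis of Prefix-Transfer

**Theorem 4.** *Let $B_h\triangleq\min\{A^h,c\}$ and*

$$U\triangleq\frac{1-\gamma}{\nu}\sum_{h\le M}\gamma^{2(h-1)}B_h\Big(\frac c{B_h}\Big)^{\nu}.$$

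*With $\eta=c^\nu/(\nu\sqrt{2TU})$, Prefix-Transfer has regret at most $\gamma^M+\sqrt{8U/T}$ in every target MDP, where $\gamma^\infty=0$.*

The proof is in Appendix A. The first term is the price of ignoring late rewards. In the second, the depths contribute through a sum of variances. Summing their standard deviations instead would lose a factor $\sqrt{\ln c}$ at the threshold.

The proof uses only that, within an episode, each source's action is a known function of the trajectory so far. A source may therefore be a learning rule such as Q-learning, with its random bits drawn before each episode. The comparison is then with that rule's average value given the data actually collected. We make no claim about a separate, stand-alone run of the rule.

## 4 Hardness of Policy Reuse

We now construct repositories on which no learner does substantially better than Prefix-Transfer. Each MDP rewards the agent for spelling a particular word. The words are redrawn and displayed in every episode, but the agent is not told which word belongs to the target.

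### 4.1 Constructing a Hard Repository

Fix integers $b\in\{2,\dots,A\}$, $\ell\ge1$, $G\ge1$ and $n\ge b^{16\ell}$, and a real $\delta\in(0,\frac15]$. Put

$$d\triangleq\lceil\log_AG\rceil,\qquad \delta_j\triangleq\delta\,b^{(j-\ell)/2}\quad(1\le j\le\ell).$$

A *codebook* is a list $z=(z_1,\dots,z_n)$ of words in $[b]^\ell$. Let $\mathcal D$ be a distribution on codebooks under which the words are uniform and pairwise independent. This requirement fixes $\binom n2b^{2\ell}$ linear functionals of $\mathcal D$ and is met by the uniform distribution. By Carathéodory's theorem, we may take $\mathcal D$ to have at most $n^2b^{2\ell}$ support points.

For a word $a\in[b]^j$, let $a^-$ be $a$ without its last letter, and write $\preceq$ for "is a prefix of". Define

$$\xi_x(z,a)\triangleq\mathbf 1[a\preceq z_x]-\tfrac1b\,\mathbf 1[a^-\preceq z_x].$$

This equals $1-1/b$ while $a$ agrees with $z_x$, equals $-1/b$ at the first disagreement, and is zero afterwards.

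**Definition 5.** The repository has one MDP $\mathcal M_i$ for each $i=(v,x)\in[G]\times[n]$. An episode of $\mathcal M_{(v,x)}$ has three phases.

- *Routing.* The first $d$ actions select a group $v'$ through a fixed surjection $[A]^d\to[G]$. The state records the actions so far, and the rewards are zero.
- *Spelling.* A codebook $z\sim\mathcal D$ is then drawn, as part of the initial state if $d=0$. The next $\ell$ actions are read as letters, with actions larger than $b$ read as $b$. The state records $v'$, $z$ and the letters so far. When the $j$th letter completes the word $a\in[b]^j$, the reward is Bernoulli with mean
  $$\tfrac12\big(1+\delta_j\,\mathbf 1[v'=v]\,\xi_x(z,a)\big).$$
- *Absorption.* The last spelling reward is repeated forever, in one of two absorbing states.

The source $\rho_{(v,x)}$ routes to group $v$ whenever it is still reachable, and then plays the letters of $z_x$.

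The $j$th spelling reward enters the return with weight

$$\omega_j\triangleq(1-\gamma)\gamma^{d+j-1}\quad(j<\ell),\qquad \omega_\ell\triangleq\gamma^{d+\ell-1}.$$

**Lemma 6.** *The MDPs share a state space of size at most $Gn^3$, and $\rho_i$ is optimal in $\mathcal M_i$.*

*Proof.* There are at most $2G$ routing states, at most $Gn^2b^{3\ell}$ spelling states and two absorbing states. Since $n\ge b^{16\ell}$, the total is at most $Gn^3$. From any state, $\rho_i$ obtains the largest attainable mean for each remaining spelling reward. ∎

### 4.2 Analysis of the Hard Repository

The first lemma says that, when weight is spread over many indices, no word correlates well with the weighted codebook. This remains true if the word is chosen after seeing the codebook. Put $\theta\triangleq\sqrt2\,n^{-1/4}$, so that $\theta\le b^{-\ell}$ and $\theta<0.09$.

**Lemma 7.** *Let $u_1,\dots,u_n\in[0,\sqrt n]$ satisfy $\frac1n\sum_xu_x\le2$. For $j\le\ell$ and $z\sim\mathcal D$,*

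$$\mathbb E\max_{a\in[b]^j}\Big(\frac1n\sum_xu_x\xi_x(z,a)\Big)^2\le\theta^2,\qquad \mathbb E\max_{a\in[b]^j}\frac1n\sum_xu_x\xi_x(z,a)^2\le3b^{-j}.$$

We apply the lemma with likelihood ratios as the weights, stopping them when they become too large.

**Theorem 8.** *Suppose that*

$$\delta^2\le\frac{G\,b^\ell\ln n}{128\,\ell\,T}\tag{1}$$

*and that the target is drawn uniformly from the repository of Definition 5. For every learner and every $t\le T$,*

$$\mathbb E\big[V^*-\text{return of episode }t\big]\ \ge\ \frac1{16}\sum_{j=1}^\ell\omega_j\delta_j.$$

Both proofs are in Appendix A. To see where the critical rate comes from, take $A\gamma^2=1$, $b=A$, $G=1$, $n=c$, and $\ell$ of order $\ln c$. With equality in (1), every term $\omega_j\delta_j$ has order $T^{-1/2}$. Their sum therefore has order $\ln c/\sqrt T$.

## 5 The Optimal Cost Function of a Clustering

We now return to the cost $g(c,T)+\bar\epsilon$, recalling its definition from Mahmud et al. (2013). Let $\mathcal M_1,\dots,\mathcal M_N$ share their states, actions, initial distribution and discount rate, and let $\pi_i^*$ be optimal in $\mathcal M_i$. Define

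$$d_V(\mathcal M_i,\mathcal M_j)\triangleq\max\big\{V_i^*-V_i^{\pi_j^*},\ V_j^*-V_j^{\pi_i^*}\big\}.$$

Each cluster of a partition has a center, which is a member minimizing the largest distance to the other members. We call that distance the radius of the cluster. The quantity $\bar\epsilon$ is the mean radius, weighted by cluster size.

Call a repository *$(c,\epsilon)$-clusterable* if it has a partition into at most $c$ clusters with $\bar\epsilon\le\epsilon$. The *transfer loss* of a learner is the expectation of $V^*$ minus its average return over $T$ episodes, when the target is drawn uniformly from the repository.

**Theorem 9.** *Let $c\ge2$, $T\ge1$ and $\epsilon\in[0,1]$.*

1. *On every $(c,\epsilon)$-clusterable repository, some learner using only the optimal policies of the centers has transfer loss at most $11\kappa\,\Phi(c,T)+\epsilon$.*
2. *On some $(c,\epsilon)$-clusterable repository, every learner has transfer loss at least $\max\{(2\kappa)^{-C}\Phi(c,T),\ \epsilon/80\}$, even if it knows the whole repository.*

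*Proof.* The optimal policy of the target's center loses at most the radius of the target's cluster. This radius has expectation $\bar\epsilon$, so the first part follows from Theorem 2.

For the second part, the repository of Theorem 2 splits into at most $c$ singletons and gives the first term. For the other term, assume $\epsilon>0$. Use Definition 5 with $b=2$, $\ell=G=1$, $\delta=\epsilon/5$, and $n$ large enough for (1). All values lie within $\delta/4$ of $1/2$, so the repository forms one cluster of radius at most $\epsilon$. Theorem 8 gives loss at least $\delta/16=\epsilon/80$. ∎

The additive form of the cost is therefore right. Once $g$ is replaced by $\Phi$, no guarantee that depends on the repository only through $c$ and $\bar\epsilon$ is better by more than a factor polynomial in $\kappa$.

## 6 Conclusion

We found the worst-case regret of reusing $c$ policies in a discounted MDP, up to a factor polynomial in $\min\{A,1/\gamma\}$. For $T\ge c$, its dependence on $c$ passes from $\sqrt{\ln c}$ through $\ln c$ to a power of $c$ as $A\gamma^2$ crosses one.

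Two questions remain. First, our bounds separate when $A$ and $1/\gamma$ both grow. That limit includes stochastic contextual bandits with many actions, and we do not settle the question of Chase et al. (2025) about oblivious adversaries. Second, our hard instances use polynomially many states in $c$. It would be useful to know the optimal regret when the number of states is a further, much smaller parameter.

## Appendix A. Proofs

### Proof of Theorem 4

*The estimates.* Fix an episode $t$, condition on the earlier episodes, and write $p=p_t$. Following Kearns et al. (1999), sample a trajectory tree independently of $i_t$. Its root holds an initial state. For each node and action, the corresponding child holds an independent draw of the reward and next state. Walking down this tree with a policy produces an episode with the correct law.

Let $r_h(i)$ be the $h$th reward on the path of $\rho_i$, and put

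$$y_h(i)\triangleq(1-\gamma)\gamma^{h-1}(1-r_h(i)).$$

Partition $[c]$ according to the first $h$ actions on these paths. The resulting partition $\mathcal P_h$ has at most $B_h$ cells, and $\mathcal P_{h+1}$ refines it. Let $C_h(i)$ be the cell containing $i$. The set $C_h$ in Algorithm 1 equals $C_h(i_t)$, and $y_h$ is constant on each cell. Hence

$$\hat y_{t,i}=\sum_{h\le M}y_h(i)\,\frac{\mathbf 1[i_t\in C_h(i)]}{p(C_h(i))}.$$

Given the tree, this has mean $\sum_{h\le M}y_h(i)$. The cells are nested and $\sum_{k\ge h}y_k(i)\le\gamma^{h-1}$, so its second moment is

$$\sum_{h,k\le M}\frac{y_h(i)\,y_k(i)}{p(C_{\min\{h,k\}}(i))}\le2(1-\gamma)\sum_{h\le M}\frac{\gamma^{2(h-1)}}{p(C_h(i))}.$$

Since $p_i\le p(C_h(i))$ and $x\mapsto x^\nu$ is concave,

$$\sum_i\frac{p_i^{1+\nu}}{p(C_h(i))}\le\sum_{S\in\mathcal P_h}p(S)^\nu\le B_h^{1-\nu}.$$

Combining the last two displays gives

$$\mathbb E\sum_ip_{t,i}^{1+\nu}\,\hat y_{t,i}^2\le2\nu c^{-\nu}U.\tag{2}$$

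*The updates.* This step is the standard analysis of Tsallis regularization (Audibert and Bubeck, 2009; Abernethy et al., 2015). Let

$$F_t(q)\triangleq\eta\sum_{s\le t}\langle q,\hat y_s\rangle-\frac1\nu\sum_iq_i^{1-\nu}.$$

The minimizer $p_t$ of $F_{t-1}$ has positive coordinates, because $-x^{1-\nu}$ has derivative $-\infty$ at zero. On the simplex we therefore have

$$F_{t-1}(q)=F_{t-1}(p_t)+\sum_iD(q_i,p_{t,i}),$$

where $D$ is the Bregman divergence of $-x^{1-\nu}/\nu$. This function has the decreasing second derivative $(1-\nu)x^{-1-\nu}$, and $\nu\le\frac12$. Thus

$$D(q_i,p_{t,i})\ge\tfrac14\,p_{t,i}^{-1-\nu}\,(p_{t,i}-q_i)_+^2.$$

As $\hat y_{t,i}\ge0$, maximizing a quadratic gives

$$\eta\hat y_{t,i}(p_{t,i}-q_i)-D(q_i,p_{t,i})\le\eta^2p_{t,i}^{1+\nu}\hat y_{t,i}^2.$$

Consequently

$$\min F_t\ge\min F_{t-1}+\eta\langle p_t,\hat y_t\rangle-\eta^2\sum_ip_{t,i}^{1+\nu}\hat y_{t,i}^2.$$

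We have $\min F_0=-c^\nu/\nu$, and $\min F_T\le\eta\sum_t\hat y_{t,k}$ for each $k\in[c]$. Summing over $t$ and applying (2),

$$\mathbb E\sum_{t=1}^T\big(\langle p_t,\hat y_t\rangle-\hat y_{t,k}\big)\le\frac{c^\nu}{\nu\eta}+2\eta T\nu c^{-\nu}U=\sqrt{8TU}.$$

By unbiasedness, the left side is the total regret against $\rho_k$ on the first $M$ steps of the episodes. The later steps add at most $\gamma^M$ per episode. ∎

### Proof of Lemma 7

Fix $a\in[b]^j$. The variables $\xi_x(z,a)$ are pairwise independent, with

$$\mathbb E\,\xi_x=0,\qquad \mathbb E\,\xi_x^4\le\mathbb E\,\xi_x^2=b^{-j}(1-1/b).$$

Also $n^{-2}\sum_xu_x^2\le2/\sqrt n=\theta^2$. Hence each of $\frac1n\sum_xu_x\xi_x$ and $\frac1n\sum_xu_x\xi_x^2$ has variance at most $b^{-j}\theta^2$.

Summing over the $b^j$ words shows that, for either quantity, the largest squared deviation from the mean has expectation at most $\theta^2$. The first quantity has mean zero, which proves the first claim. The second has mean at most $2b^{-j}$, so its expected maximum is at most $2b^{-j}+\theta\le3b^{-j}$. ∎

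### Proof of Theorem 8

The proof is a truncated second moment argument. By conditioning on the learner's random bits, we may assume that it is deterministic.

*Step 1: Likelihood ratios.* In episode $t$, let $v_t$ be the chosen group and $z^t$ the codebook. Let $a_{t,j}$ be the first $j$ letters, and let $\sigma_{t,j}\in\{-1,1\}$ be twice the $j$th spelling reward minus one. The group $v_t$ is determined by the earlier episodes, and $z^t$ is independent of them. For $i=(v,x)$, put

$$\xi_{i,t,j}\triangleq\mathbf 1[v_t=v]\,\xi_x(z^t,a_{t,j}).$$

Let $P_i$ be the law of the interaction with $\mathcal M_i$. Under $P_i$, the conditional mean of $\sigma_{t,j}$ given the past is $\delta_j\xi_{i,t,j}$. Let $P_0$ be the law when all these signs are fair. We write $\mathbb E_i$ and $\mathbb E_0$ for the corresponding expectations. Episode $t$ multiplies $dP_i/dP_0$ by

$$\Lambda_{i,t}\triangleq\prod_{j\le\ell}(1+\delta_j\xi_{i,t,j}\sigma_{t,j}).$$

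Define stopped ratios recursively, starting from $L_{i,0}=1$, and put $Z_{v,t}\triangleq\frac1n\sum_xL_{(v,x),t}$. Call $i=(v,x)$ *active* in episode $t$ if

$$L_{i,t-1}\le\sqrt n\quad\text{and}\quad Z_{v,t-1}\le2.$$

Let $\chi_{i,t}$ indicate this event. Set $L_{i,t}=L_{i,t-1}\Lambda_{i,t}$ if $i$ is active, and $L_{i,t}=L_{i,t-1}$ otherwise.

An inactive index stays inactive, because the quantity that exceeded its threshold is frozen. So $\tau_i\triangleq\sum_{t\le T}\chi_{i,t}$ is a stopping time, and $L_{i,T}$ is the density of $P_i$ with respect to $P_0$ on the history up to $\tau_i$.

*Step 2: Change of measure within an episode.* Put $u_{i,t}\triangleq\chi_{i,t}L_{i,t-1}$ and

$$X_{t,j}\triangleq\frac1n\sum_iu_{i,t}\,\xi_{i,t,j},\qquad Q_{t,j}\triangleq\frac1n\sum_iu_{i,t}\,\xi_{i,t,j}^2.$$

Only group $v_t$ contributes to these sums. Given the earlier episodes, its weights are fixed and satisfy the hypotheses of Lemma 7. Hence

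$$\mathbb E_0X_{t,j}^2\le\theta^2,\qquad \mathbb E_0Q_{t,j}\le3b^{-j}.\tag{3}$$

If $\xi_{i,t,j}\ne0$, then the group and the first $j-1$ letters were correct for $i$. In that case $\xi_{i,t,k}=1-1/b$ for all $k<j$, and the first $j-1$ factors of $\Lambda_{i,t}$ have product

$$\phi_{t,j}\triangleq\prod_{k<j}\big(1+\delta_k(1-1/b)\sigma_{t,k}\big).$$

This product does not depend on $i$. Moreover $\sum_k\delta_k\le\delta/(1-2^{-1/2})<\ln2$, so $0<\phi_{t,j}\le2$. Changing measure just before $\sigma_{t,j}$ is revealed, and using (3), we obtain

$$\frac1{Gn}\sum_i\mathbb E_i[\chi_{i,t}\,\xi_{i,t,j}]=\frac1G\,\mathbb E_0[\phi_{t,j}X_{t,j}]\le2\theta,\tag{4}$$

$$\frac1{Gn}\sum_i\mathbb E_i[\chi_{i,t}\,\xi_{i,t,j}^2]=\frac1G\,\mathbb E_0[\phi_{t,j}Q_{t,j}]\le\frac{6b^{-j}}G.\tag{5}$$

*Step 3: The target's own ratio rarely stops it.* Since $\ln(1+y)\le y$,

$$\mathbb E_i\ln L_{i,T}\le\sum_{t,j}\mathbb E_i[\chi_{i,t}\,\delta_j\xi_{i,t,j}\sigma_{t,j}]=\sum_{t,j}\delta_j^2\,\mathbb E_i[\chi_{i,t}\,\xi_{i,t,j}^2].$$

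By (5) and (1), the average of this over $i$ is at most

$$\frac{6T\ell\delta^2b^{-\ell}}G\le\frac3{64}\ln n.$$

The negative part satisfies

$$\mathbb E_i(\ln L_{i,T})_-=\mathbb E_0[L_{i,T}(\ln L_{i,T})_-]\le1/e.$$

Markov's inequality for the positive part, together with $n\ge2^{16}$, gives

$$\frac1{Gn}\sum_iP_i(L_{i,T}>\sqrt n)\le\frac3{32}+\frac2{e\ln n}\le\frac16.\tag{6}$$

*Step 4: The target's group rarely stops it.* Update $Z_v$ after each sign is revealed. Under $P_0$ this gives a martingale whose increment at $(t,j)$ is

$$\mathbf 1[v_t=v]\,\delta_j\,\sigma_{t,j}\,\phi_{t,j}\,X_{t,j}.$$

By orthogonality of increments, (3), and $\sum_j\delta_j^2\le2\delta^2$,

$$\sum_v\mathbb E_0(Z_{v,T}-1)^2\le8T\delta^2\theta^2.$$

For $i=(v,x)$, the event $E_i\triangleq\{Z_{v,\tau_i}>2\}$ is determined at time $\tau_i$ and implies $Z_{v,T}>2$. Thus

$$P_i(E_i)\le\mathbb E_0\big[L_{i,T}\,\mathbf 1[Z_{v,T}>2]\big].$$

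Average over $i$, and use $y\le2(y-1)^2$ for $y\ge2$. This gives

$$\frac1{Gn}\sum_iP_i(E_i)\le\frac2G\sum_v\mathbb E_0(Z_{v,T}-1)^2\le\frac{16T\delta^2\theta^2}G\le\frac{\theta\ln n}8\le\frac16.\tag{7}$$

The third inequality uses (1) and $\theta b^\ell\le1$. The last holds because $n^{-1/4}\ln n$ is decreasing for $n\ge2^{16}$.

*Step 5: The loss.* If $i$ is inactive in some episode $t\le T$, then either $L_{i,T}>\sqrt n$ or $E_i$ occurs. By (6) and (7), the uniformly drawn target index $J$ is active in episode $t$ with probability at least $2/3$.

The quantity $1-1/b-\xi_{J,t,j}$ is always nonnegative, and $1-1/b\ge1/2$. Therefore, by (4),

$$\mathbb E\Big[1-\frac1b-\xi_{J,t,j}\Big]\ge\mathbb E\Big[\chi_{J,t}\Big(\frac12-\xi_{J,t,j}\Big)\Big]\ge\frac13-2\theta\ge\frac18.$$

The expected loss in episode $t$ is the sum over $j$ of $\omega_j\delta_j/2$ times the left side. ∎

### Proof of Theorem 2

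Let $m\triangleq\lfloor\log_AK\rfloor$. We use the following consequences of the definitions.

- Both $W$ and $\lambda$ lie in $[1,\ln(ec)]$.
- If $T\ge\ln(ec)$, then $K\lambda\le T$, with equality when $K<c$.
- If $\alpha\le0$, then $A\le\kappa^2$. If $\alpha>0$, then $\kappa=1/\gamma$.
- If $\alpha<\frac12$, then $A\le\kappa^4$ and $\gamma\le2^{-1/4}$.

**Upper bound.** If there are fewer than $c$ sources, we add duplicates. If $T<\ln(ec)$, then $\Phi=1$ and there is nothing to prove. Otherwise take $M=\infty$ when $K=c$, and $M=m$ when $K<c$. If this gives $M=0$, the bound of Theorem 4 reads $1$ and holds for any learner.

When $K=c$, we have $B_h=c$ for every $h>m$. So in both cases

$$\nu U\le\sum_{h=1}^m\gamma^{2(h-1)}A^h\Big(\frac c{A^h}\Big)^\nu+\gamma^{2m}K.\tag{8}$$

Since $\gamma^2=A^{\alpha-1}$ and $A^{m+1}>K$,

$$\gamma^{2m}K\le\kappa^2K^{\max\{\alpha,0\}}.\tag{9}$$

When $K<c$, the identity $T=K\lambda$ turns (9) into $\gamma^M\le\kappa\sqrt{\Gamma/T}$. When $K=c$, we have $\gamma^M=0$. It remains to show that $U\le12\kappa^2\Gamma$, because $1+\sqrt{96}<11$. We use the inequality $\sum_{k\ge0}e^{-ky}\le1+1/y$ for $y>0$.

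If $\alpha\le0$, take $\nu=1/(2\ln(ec))$. The sum in (8) is at most

$$\sqrt e\,A\sum_{h=1}^mA^{\alpha(h-1)}\le\sqrt e\,A\min\Big\{m,\ 1+\frac1{|\alpha|\ln2}\Big\}\le3\kappa^2W.$$

With (9), this gives $U\le8\kappa^2\Gamma$.

If $\alpha>0$, take $\nu=1/(2(W+\lambda))$. Then $(c/K)^\nu\le\sqrt e$, so the sum in (8) is at most

$$\sqrt e\,\kappa^2K^\alpha\sum_{h=1}^m(A^h/K)^{\alpha-\nu}.$$

If $W=\ln(eK)$, the last sum is at most $mK^\nu\le\sqrt e\,m\le3W$. If $W=1+1/\alpha$, then $\nu\le\alpha/2$, and the sum is at most $1+2/(\alpha\ln2)\le3W$. In either case,

$$U\le2(W+\lambda)\,\kappa^2K^\alpha(3\sqrt e\,W+1)\le12\kappa^2\Gamma.$$

**Lower bound.** We write $x\gtrsim y$ when $x\ge(2\kappa)^{-C'}y$ for an absolute constant $C'$. In each case we construct a repository that forces expected loss $R\gtrsim\Phi$ in every episode. Every use of Definition 5 has $Gn\le c$, so Lemma 6 gives the required number of states.

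*A bound valid for all parameters.* We first show that

$$R\gtrsim\min\Big\{1,\sqrt{\ln(ec)/T}\Big\}\tag{10}$$

can always be forced. For $c\ge2^{16}$, apply Theorem 8 with

$$b=2,\qquad \ell=G=1,\qquad n=c,\qquad \delta=\min\Big\{\tfrac15,\sqrt{\ln c/(64T)}\Big\}.$$

For $c<2^{16}$, use two MDPs in which the first action is read as a letter in $\{1,2\}$ and the first reward is repeated forever. In $\mathcal M_i$ this reward is Bernoulli, with mean $(1+\delta)/2$ for letter $i$ and $(1-\delta)/2$ for the other letter. Take $\delta=1/(4\sqrt T)$.

Each episode contributes Kullback–Leibler divergence $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. By Pinsker's inequality, the two laws of the interaction are within total variation distance $\sqrt{3/32}<1/3$. Under a uniform target, each episode therefore uses the wrong letter with probability at least $1/3$. Hence $R\ge1/(12\sqrt T)$, which proves (10).

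We always have $\Gamma\le2K\ln(eK)\ln(ec)$. So (10) suffices whenever $K$ is bounded by a fixed power of $2\kappa$. This covers $K<2^{17}$. It also covers $\alpha<\frac12$ with $m<23$, where $K<\kappa^{92}$. Two cases remain, and in both $K>1$, so $K\lambda\le T$.

*Case 1: $\alpha\ge\frac12$ and $K\ge2^{17}$.* Here $W\le3$, so $\Gamma\le12K^\alpha\lambda$. Take

$$b=2,\qquad \ell=1,\qquad G=\lfloor K/2^{16}\rfloor,\qquad n=\lfloor c/G\rfloor,\qquad \delta^2=\frac{G\lambda}{64T}.$$

Then $n\ge2^{16}$, $\ln n\ge\lambda$ and $\delta\le1/8$, so Theorem 8 applies. We have $G\ge K/2^{17}$. Also $d\le1+\log_AK$, so $\gamma^{2d}\ge\kappa^{-2}K^{\alpha-1}$. Therefore

$$R^2\ge\frac{\gamma^{2d}\delta^2}{256}\gtrsim\frac{K^\alpha\lambda}T\gtrsim\frac\Gamma T.$$

*Case 2: $\alpha<\frac12$ and $m\ge23$.* Take $b=A$ and $\ell=\lceil W/(64\ln A)\rceil$. Since $W\le\ln(eK)\le(m+3)\ln A$,

$$16\ell\le16+\frac{m+3}4\le m.$$

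We also have

$$|\alpha|(\ell-1)\ln A\le\frac1{32}.\tag{11}$$

Indeed, if $|\alpha|\ge1$, then $W\le2$ and $\ell=1$. Otherwise $|\alpha|W\le2$ and $(\ell-1)\ln A\le W/64$.

Let $d=0$ if $\alpha\le0$, and $d=m-16\ell$ if $\alpha>0$. Take

$$G=A^d,\qquad n=\lfloor c/G\rfloor\ge A^{16\ell},\qquad \delta^2=\frac{A^{d+\ell}\ln n}{128\,\ell\,T}.$$

Since $A^{d+\ell+1}\le K\le T$,

$$A^{d+\ell}\ln n\le f(A^{d+\ell})+\ell A^{d+\ell}\ln A\le T+\ell K\le2\ell T.$$

Thus $\delta\le1/8$, and Theorem 8 applies. For each $j$,

$$(\omega_j\delta_j)^2\ge(1-\gamma)^2\,\frac{A\cdot A^{\alpha(d+j-1)}\ln n}{128\,\ell\,T}.$$

We sum the $\ell$ terms $\omega_j\delta_j$, using (11), $\gamma\le2^{-1/4}$ and $A\ell\ge W/64$. This gives

$$R^2\gtrsim\frac{W\,A^{\alpha d}\ln n}T.\tag{12}$$

If $\alpha\le0$, then $d=0$ and $n=c$, so (12) gives $R^2\gtrsim\Gamma/T$.

If $0<\alpha<\frac12$, then by (11) and $A\le\kappa^4$,

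$$A^{\alpha d}=A^{\alpha(m+1)}A^{-17\alpha}A^{-16\alpha(\ell-1)}\ge K^\alpha A^{-9}e^{-1/2}\gtrsim K^\alpha.$$

Moreover $n\ge\frac12(c/K)A^{16\ell}$, so

$$\ln n\ge\lambda-1-\ln2+16\ell\ln A\ge\lambda+8\ell\ln A\ge\lambda+W/8.$$

Substituting these two bounds into (12) again gives $R^2\gtrsim\Gamma/T$. ∎

### Proof of Corollary 3

If $T<\ln(ec)$, then $\Phi=1$. For fixed $\alpha\ne0$, the quantity $W$ is bounded, while for $\alpha=0$ it equals $\ln(eK)$. If $T\ge c$, then $K=c$ and $\lambda=1$, which gives the second column.

Now let $\ln(ec)\le T\le c$, so that $K\lambda=T$. The first row is immediate. For $\alpha=0$, the identity $\ln(ec)=\lambda+\ln K$ gives

$$\frac K{\ln(eK)}\le\frac T{\ln(ec)}\le K.$$

Hence $\ln(eK)$ and $\ln(eT/\ln(ec))$ agree up to an absolute constant.

For $\alpha>0$, the ratio $\Gamma/T$ has order $K^{\alpha-1}=(\lambda/T)^{2\log_A(1/\gamma)}$. Since $\lambda=\ln(ec/T)+\ln\lambda$ and $0\le\ln\lambda\le\lambda/e$, the quantity $\lambda$ has order $\ln(ec/T)$.

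Every entry of the table is at most one in its range, so the minimum in the definition of $\Phi$ does not change the orders. ∎
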